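# Exact Individual Calibration in Learnable Models with Randomized Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast is individually calibrated if, for every input, the label falls below each predicted quantile with the stated probability. We show that this can hold exactly, together with sharpness, if the size of the training set is randomized. Labels are bounded, and probabilities are over the label, the training data and the seed.

Whenever the conditional distribution is uniformly learnable with a known error bound, exactly calibrated forecasters come arbitrarily close to it. If it is learnable in Kolmogorov distance at rate $n^{-\gamma}$ with $\gamma<1/2$, our forecaster has error $O(n^{-\gamma})$ and needs more than $m\ge n$ samples with probability $O((n/m)^\gamma)$. The exponent is optimal in Hölder regression, where sharp and exactly calibrated forecasters must have infinite expected sample size. For binary labels, in any model, a uniformly informative exactly calibrated forecaster with this tail exponent exists if and only if the model is learnable at that rate. In smooth parametric models the expected sample size can be $(1+o(1))n$, and the same construction makes any test exact whose size converges uniformly on the null.

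## 1 Introduction

A hospital's 90% intervals for recovery time can be correct on average while covering 99% of young patients and 70% of old ones. Individual calibration rules this out. It requires that, for each input $x$, the predicted CDF evaluated at the label be uniformly distributed.

Zhao, Ma and Ermon (2020) proposed to reach this goal by randomizing the forecast. They noted that randomization also admits uninformative solutions, and that their sufficient condition forces wide forecasts when labels are noisy. They left open the trade-off with sharpness and the extension to classification.

Some assumption on the data is necessary (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). Under smoothness, existing methods are individually calibrated approximately or in the limit. We show that the remaining error is unavoidable. Even in a known Hölder ball, no sharp forecaster with a fixed sample size is exactly calibrated.

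We remove the error by letting the seed also choose the number of training samples. Usually the forecaster trains on $n$ samples. Occasionally it takes a larger sample, estimates the bias of its usual behavior, and errs slightly in the opposite direction. More rarely it takes a still larger sample and corrects that correction. The biases cancel exactly, and every forecast stays close to an ordinary estimate of the conditional distribution.

The estimation rate then reappears as the tail of the sample size $N$.

| Model | Exact individual calibration |
|---|---|
| Uniformly learnable | Possible at any sharpness (Thm 3) |
| Binary labels, $\gamma<1/2$ | Uniformly informative with tail $O(m^{-\gamma})$ iff learnable at rate $\gamma$ (Cor 2) |
| Hölder ball, smoothness $\beta$, dimension $d$ | Optimal tail exponent $\beta/(2\beta+d)$ (Thm 2, Cor 3) |
| Hölder, no bound on the norm | Only uninformative forecasters (Thm 2) |
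| Smooth parametric | Error $3/k$ with $\mathbb EN\le n+Ck\sqrt n$, for $k\le c\sqrt n$ (Thm 4) |

We give two applications. The first is exact coverage for every individual and subgroup, in regression and classification. The second is exact testing with nuisance parameters. Our results concern sample sizes, and we make no claim of computational efficiency.

## 2 Preliminary: Forecasters and Sample Sizes

### 2.1 Notation

We write $\|\cdot\|$ for the supremum norm, so $\|F-G\|$ is the Kolmogorov distance between CDFs. The Lévy distance $d_L(F,G)$ is the infimum of those $\eta$ such that
$$F(y-\eta)-\eta\le G(y)\le F(y+\eta)+\eta\quad\text{for all }y .$$
It metrizes weak convergence and is at most $\|F-G\|$. The point of $[-t,t]$ nearest to $z$ is $\mathrm{clip}(z,t)$. Constants $c,C$ may change between lines.

### 2.2 Problem Setup

Labels lie in $[0,1]$ and may be continuous, discrete or deterministic given the input. A **model** $\mathcal P$ is a set of distributions $P$ of $(X,Y)$, each with a specified conditional CDF $F_P(\cdot|x)$ for every $x$.

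A **forecaster** receives $x$, a random seed and an i.i.d. stream from $P$. It reads $N$ samples and outputs a continuous CDF $H[x]$ on $\mathbb R$. Here $N$ is a stopping time that is almost surely finite under every $P\in\mathcal P$.

The sample size is **preset** if it depends on the seed alone. One then draws $N$, collects that many samples, and uses them for every $x$. Our constructions have preset sizes, and our lower bounds allow any stopping time. When $P$ and $x$ are fixed we write $F$ and $H$.

### 2.3 Individual Calibration and Learnability

**Definition 1.** A forecaster is *exactly calibrated* on $\mathcal P$ if $H[x](Y)$ is uniform on $[0,1]$ for every $P\in\mathcal P$ and every $x$. Here $Y\sim F_P(\cdot|x)$ is independent of the stream and the seed.

This is the individual calibration of Zhao et al. with zero error, where the training data count as part of the randomness of $H$. Section 4.2 also treats a fixed trained model. We measure sharpness by the **error**
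$$\sup_{P,x}\ \mathbb E\,d_L\big(H[x],F_P(\cdot|x)\big).$$

**Definition 2.** The model is *learnable* if there are estimators $\hat G_n$, using $n$ samples and returning CDFs on $[0,1]$, such that $\sup_{P,x}\mathbb E\,d_L(\hat G_n,F)\to0$. It is *learnable at rate $\gamma$* if there are estimators with
$$\sup_{P,x}\big(\mathbb E\|\hat G_n-F\|^2\big)^{1/2}\le Kn^{-\gamma}\quad\text{for all }n .$$

Estimators may be randomized. Our constructions use the estimators and their error bounds as inputs.

## 3 Impossibility Results for Light-Tailed Sample Sizes

Individual calibration was introduced as a relaxation of learning the conditional distribution. For binary labels, the exact version is no easier once the forecasts carry a fixed amount of information.

Call a forecaster for labels in $\{0,1\}$ **uniformly informative** if $\inf_{P,x}\mathbb E[H(1)-H(0)]>0$.

**Theorem 1.** *Let $\mathcal P$ be any model with binary labels that has an exactly calibrated, uniformly informative forecaster.*

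*(a) If $\sup_{P,x}\Pr[N>m]\to0$, then $\mathcal P$ is learnable.*

*(b) If $\sup_{P,x}\Pr[N>m]=O(m^{-\gamma})$ with $0<\gamma<1/2$, then $\mathcal P$ is learnable at rate $\gamma$.*

For real labels we consider the standard smoothness model. Fix $c_0\in(0,1)$. The Hölder ball $\mathcal P(\beta,L)$ consists of the distributions for which $X$ has a density on $[0,1]^d$ with values in $[c_0,1/c_0]$, and
$$\sup_y\|F_P(y|\cdot)\|_{C^\beta}\le L .$$
We call the left side the Hölder norm of $P$. Define
$$\kappa(P,x)=\mathbb E|H(Y)-H(Y')|,$$
where $Y,Y'$ are independent labels at $x$. A true continuous CDF has $\kappa=1/3$. A forecaster has $\kappa=0$ precisely when its output is almost surely constant over the labels that occur.

**Theorem 2.** *Let $\gamma=\beta/(2\beta+d)$.*

*(a) Let a forecaster be exactly calibrated on $\mathcal P(\beta,L)$. If $P$ has Hölder norm less than $L$ and $\kappa(P,x)>0$, then under $P$*
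$$\limsup_{m\to\infty}m^\gamma\Pr[N>m]>0 .$$
*In particular, $\mathbb EN^\gamma=\infty$.*

*(b) A forecaster that is exactly calibrated on $\bigcup_L\mathcal P(\beta,L)$ has $\kappa(P,x)=0$ everywhere.*

Thus a fixed sample size does not suffice, and neither does smoothness without a quantitative bound. All proofs are in the appendix.

## 4 Individual Calibration with Randomized Sample Sizes

### 4.1 Reduction to Finitely Many Quantiles

Fix an integer $k\ge2$ and put $a=1/(3k)$. Let $\zeta$ be uniform on $[-1/k,1/k]$. For a CDF $G$ on $[0,1]$, let $\bar G$ be the continuous CDF obtained by adding the independent noise $\zeta$.

Given $G$ and shifts $s^1,\dots,s^{k-1}\in[-a,a]$, define the **knot** $q^i$ as the smallest solution of
$$\bar G(q^i)=i/k+s^i .$$
The knots are strictly increasing for every choice of shifts. For $U$ uniform on $[0,1]$ and independent of $\zeta$, let $A_y$ be the CDF of
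$$\frac{\#\{i:q^i<y+\zeta\}+U}{k}.\tag{1}$$
Draw a uniform seed $R$ and output $H(y)=A_y^{-1}(R)$ for $y\in[-1,2]$. Extend $H$ linearly so that it reaches $0$ at $-2$ and $1$ at $3$.

**Lemma 1.** *$H$ is a continuous CDF with $d_L(H,G)\le2/k$. Suppose that $G$ and the shifts are random and independent of $(R,Y)$, where $Y\sim F$. If $\mathbb E\bar F(q^i)=i/k$ for every $i$, then $H(Y)$ is uniform.*

So we must solve $k-1$ scalar equations using shifts of size at most $a$.

### 4.2 Cancelling the Bias in Stages

The forecaster draws $J$ with $\Pr[J=j]=w_j$ and runs stage $J$. Stage $j$ uses a fixed number $N_j$ of samples to produce an estimate $G_j$ and shifts, and then applies Lemma 1.

All levels $u=i/k$ are handled in parallel on the same data. We therefore fix one level and write $s_j,q_j$ for its shift and knot at stage $j$. The coverage error of that stage is
$$\bar F(q_j)-u=s_j+d_j,\qquad d_j=(\bar F-\bar G_j)(q_j).$$
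Define the **residual**
$$e_j=\sum_{l\le j}w_l\,\mathbb E[s_l+d_l].$$
By Lemma 1, the forecaster is exactly calibrated if $e_j\to0$ for all $P$, $x$ and $u$.

Stage 0 takes $s_0=0$. Stage $j\ge1$ forms an estimate $\hat e$ of $e_{j-1}$ and takes
$$s_j=-\mathrm{clip}(\hat e,t_j)/w_j,\qquad t_j=aw_j .\tag{2}$$
Then $e_j=e_{j-1}-\mathbb E\,\mathrm{clip}(\hat e,t_j)+w_j\mathbb Ed_j$, so
$$|e_j|\le|\mathbb E\hat e-e_{j-1}|+\mathbb E(|\hat e|-t_j)_++w_j\mathbb E|d_j| .\tag{3}$$

The residual depends on $P$ through the behavior of every earlier stage. We estimate it by running those stages again. For each $l<j$, stage $j$ runs $B^{j-l}$ independent copies of stage $l$ on fresh data, obtaining knots $q_{l,b}$. It then sets
$$\hat e=\sum_{l<j}\frac{w_l}{B^{j-l}}\sum_{b=1}^{B^{j-l}}\big(\bar G_j(q_{l,b})-u\big).\tag{4}$$

**Proposition 1.** *Let $0<\lambda\le1/2$ and $0<r\le1/(120k)$. Suppose that $(\mathbb E\|\bar G_j-\bar F\|^2)^{1/2}\le r\lambda^j$ for all $j\ge0$. Take*
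$$w_j=30kr\lambda^{j-1}\ \ (j\ge1),\qquad w_0=1-\sum_{j\ge1}w_j,\qquad B=\lceil16\lambda^{-2}\log(10/\lambda)\rceil .$$
*Then the scheme (2), (4) satisfies $|e_j|\le5r\lambda^j$ for all $j$.*

The estimate $G_0$ may be a fixed, already trained model. If it is within $r$ of $F$ in Kolmogorov distance, calibration is exact conditionally on that model. Fresh data are then needed with probability at most $60kr$.

**Theorem 3.** *(a) A model is learnable if and only if, for every $\eta>0$, it has an exactly calibrated forecaster with preset sample size and error at most $\eta$.*

*(b) Let the model be learnable at rate $\gamma\in(0,1/2)$ with constant $K$. For all integers $n,k$ with $2\le k\le n^\gamma/(120K)$, there is an exactly calibrated forecaster with preset sample size and error at most $3/k$, such that*
$$\Pr[N=n]\ge1-60Kkn^{-\gamma},\qquad\Pr[N>m]\le C_\gamma Kk\,m^{-\gamma}\quad(m\ge n).$$

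The largest permitted $k$ gives error $O(n^{-\gamma})$ and tail $O((n/m)^\gamma)$, with $N=n$ at least half of the time. At this median sample size, exact calibration changes the error bound only by a constant factor.

### 4.3 Finite Expected Sample Size in Parametric Models

In a parametric model the residual is a known smooth function of the parameter, and it can be estimated much more cheaply.

**Definition 3.** A family $\{P_\theta:\theta\in\Theta\}$ is a *smooth parametric model* if the following hold.

1. $\Theta\subset\mathbb R^p$ is compact and convex, with nonempty interior.
2. On a neighborhood of $\Theta$, the distributions have positive densities $p_\theta$ with respect to a fixed measure, and these are $C^5$ in $\theta$.
3. For every multi-index with $|\nu|\le5$, $\sup_\theta|\partial^\nu p_\theta|$ is integrable and $\sup_\theta\mathbb E_\theta(\partial^\nu p_\theta/p_\theta)^2<\infty$.
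4. On $\Theta$, the map $\theta\mapsto P_\theta$ is injective and the Fisher information is nonsingular.

**Theorem 4.** *Let the joint law of $(X,Y)$ follow a smooth parametric model. Suppose that $\theta\mapsto F_\theta(y|x)$ is $C^5$, with derivatives bounded uniformly in $x$ and $y$. For $2\le k\le c\sqrt n$ there is an exactly calibrated forecaster with preset sample size and error at most $3/k$, such that*
$$\Pr[N\ne n]\le Ck/\sqrt n,\qquad\mathbb EN\le n+Ck\sqrt n .$$
*The constants depend only on the model.*

Taking $k\asymp\sqrt n$ gives the parametric rate with $\mathbb EN=O(n)$. Any $k=o(\sqrt n)$ gives $\mathbb EN=(1+o(1))n$. An example is logistic regression with a known, bounded, nondegenerate feature distribution and parameters in a ball.

## 5 Application I: Coverage for Individuals and Subgroups

**Corollary 1.** *For the forecasters of Theorems 3 and 4, the interval $I(x)=\{y:\alpha/2<H[x](y)\le1-\alpha/2\}$ satisfies*
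$$\Pr[Y\in I(X)\mid X=x]=1-\alpha$$
*for every $P$ in the model, every $x$ and every $\alpha\in(0,1)$. The same equality holds on every subgroup of positive probability, and under every change in the distribution of the test input.*

The subgroup may be chosen with full knowledge of $P$, but independently of the seed and the training data.

Combining Sections 3 and 4 determines the tail exponent in two settings.

**Corollary 2 (classification).** *For any model with binary labels and any $\gamma\in(0,1/2)$, the following are equivalent.*

1. *The model is learnable at rate $\gamma$.*
2. *Some exactly calibrated, uniformly informative forecaster has $\sup_{P,x}\Pr[N>m]=O(m^{-\gamma})$.*

*When they hold, the forecaster can have preset sample size and arbitrarily small error.*

For binary labels, then, demanding more sharpness never worsens the tail exponent in this range.

**Corollary 3 (regression).** *On $\mathcal P(\beta,L)$, with $\gamma=\beta/(2\beta+d)$ and $n$ large, there is an exactly calibrated forecaster with preset sample size and error $O(n^{-\gamma})$. It satisfies $\Pr[N=n]\ge1/2$ and $\Pr[N>m]\le C(n/m)^\gamma$ for $m\ge n$.*

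The rate $n^{-\gamma}$ is the minimax rate of pointwise regression (Stone, 1980). The tail exponent is optimal by Theorem 2.

## 6 Application II: Exact Tests with Nuisance Parameters

A test is *similar* if its rejection probability is exactly $\alpha$ throughout the null hypothesis. With a fixed sample size, useful similar tests need not exist. For example, no nonzero polynomial on the trinomial simplex vanishes along the curve with first two coordinates $(\theta/2,e^{-\theta}/2)$. Every fixed-size similar test of that null therefore has constant power (McCormack, 2025, Example 2).

A small amount of randomness in the sample size removes this obstruction.

**Theorem 5.** *Let the null hypothesis be a smooth parametric model, and let $\alpha\in(0,1)$. Let $\phi$ be any test on $n$ samples with*
$$\sup_\theta|\mathbb E_\theta\phi-\alpha|\le\varepsilon,\qquad0<\varepsilon\le\min(\alpha,1-\alpha)/8 .$$
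*Then there is a similar test of size $\alpha$ with preset sample size and $\mathbb EN\le(1+C\varepsilon^{3/5})n$. Whatever the distribution of the data, it simply runs $\phi$ with probability at least $1-C\varepsilon$. The constant depends only on the null model and $\alpha$.*

Any sequence of tests whose size converges uniformly on such a null can thus be made exact. Its power changes by $o(1)$ uniformly over all alternatives, and it uses $o(n)$ additional samples in expectation.

## 7 Related Work

**Individual calibration and conditional coverage.** The problem and the use of randomized forecasts come from Zhao et al. (2020). Distribution-free impossibility results are due to Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021). Gibbs et al. (2025) obtain exact distribution-free coverage over finite-dimensional classes of covariate shifts.

Under regularity assumptions, Lei and Wasserman (2014), Chernozhukov et al. (2021) and Liu et al. (2023) give asymptotic or approximate guarantees at individual inputs. With a known error bound, widening an interval also gives conservative coverage at a fixed sample size. Our results concern equality at all levels. Expression (1) follows the form of conformal predictive distributions (Vovk et al., 2019).

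**Debiasing and Bernoulli factories.** Random sample sizes give unbiased estimators of densities (Rychlik, 1995) and of limits of approximations (McLeish, 2011; Rhee and Glynn, 2015). These estimators can leave the range of the target, and range constraints are a real obstacle (Jacob and Thiery, 2015). Our shifts must stay within $1/(3k)$ for all data.

The closest antecedent of (2) is the Bernoulli factory of Keane and O'Brien (1994). It mixes finite-sample procedures, each correcting the residual of the earlier ones. Nacu and Peres (2005) and Holtz et al. (2011) relate the running time of such factories to the smoothness of a function of one coin's bias. We add three things to this line: the resimulation estimator (4), which works in arbitrary models; the link between the tail and the statistical learning rate; and the reduction from calibration.

**Exact inference.** Stein (1945) used a data-dependent sample size to eliminate a normal variance. Linnik (1968) studies the existence of similar tests at fixed sample sizes. The bootstrap calibration of Beran (1990) reduces the order of the coverage error of prediction regions.

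**Techniques.** The proof of Theorem 1 uses multilevel Monte Carlo (Giles, 2008). The proof of Theorem 2 combines Le Cam's two-point method with the stopping argument of Lenglart (1977). The sample-split Taylor estimator used for Theorem 4 is a standard device in functional estimation; see Koltchinskii and Li (2023).

## 8 Conclusion and Future Work

In a learnable model, exact individual calibration is compatible with any level of sharpness. The cost is a random sample size, which is necessarily heavy-tailed in Hölder regression and can be almost constant in smooth parametric models.

We have not determined the optimal tail for general models learnable at rates $\gamma\ge1/2$, or extended Theorem 1 beyond binary labels. It would also be useful to control log loss, and to allow an unknown nonparametric feature distribution in Theorem 4.

## Appendix: Proofs

### A.1 Proofs for Section 3

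**Proof of Theorem 1.** Let $p=\Pr[Y=1\mid x]$. Calibration gives $\mathbb EH(Y)=1/2$, so
$$p=\frac{1/2-\mathbb EH(0)}{\mathbb EH(1)-\mathbb EH(0)} .$$
The denominator has a uniform positive lower bound. We floor its estimate at that bound and clip the ratio to $[0,1]$. It then suffices to estimate $\mathbb ET$ for $T=H(0)$ and $T=H(1)$.

(a) Average $T\mathbf 1\{N\le m\}$ over $m$ independent runs, each cut off after $m$ samples. The root mean squared error is at most $m^{-1/2}+\Pr[N>m]$, which tends to zero uniformly.

(b) Let $n$ be a power of two. Say that a run has level 0 if $N\le1$, and level $l\ge1$ if $2^{l-1}<N\le2^l$. Put
$$\mu_l=\mathbb E[T\mathbf 1\{\text{level }l\}]\le C2^{-l\gamma}.$$
The levels with $2^l>n$ contribute $O(n^{-\gamma})$ in total, and we ignore them.

For each remaining level put $\rho=2^l/n$ and $\epsilon=1/2-\gamma$. Estimate $\mu_l$ by averaging over
$$M_l=\lceil2^{l\gamma}\rho^{\epsilon-1}\rceil$$
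independent runs, each cut off after $2^l$ samples. The variance is at most $\mu_l/M_l\le Cn^{-2\gamma}\rho^\epsilon$.

One run uses at most $C2^{l(1-\gamma)}$ samples in expectation. The total cost $S$ of the level therefore has mean at most $b_l=C_1n\rho^\epsilon$, where we take $C_1\ge1$. Abort the level and return 0 if it would use more than $3b_l$ samples.

The cost is a sum of independent terms in $[0,2^l]$, so $\mathbb E\exp(S/2^l)\le\exp(2b_l/2^l)$. The probability of aborting is thus at most $\exp(-b_l/2^l)\le\exp(-\rho^{-1/2})$. On aborting, the error is $\mu_l\le Cn^{-\gamma}\rho^{-\gamma}$. Hence the mean squared error of the level is still at most $Cn^{-2\gamma}\rho^\epsilon$.

Both the root mean squared errors and the budgets are geometric in $l$. Summing gives error $O(n^{-\gamma})$ from a fixed number $O(n)$ of samples. ∎

**Proof of Theorem 2.** Fix $P$ and $x$, and write $\kappa=\kappa(P,x)$. Let $V_u=\Pr[H(Y)\le u\mid H]$ for $Y\sim F_P(\cdot|x)$. Since
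$$\int_0^1\mathbb E[V_u(1-V_u)]\,du=\int_0^1\Pr[H(Y)\le u<H(Y')]\,du=\kappa/2,$$
we can fix $u$ such that $V=V_u$ satisfies $\mathbb E_P[V(1-V)]\ge\kappa/2$.

*A perturbation.* Let $\psi$ be a smooth function supported in the unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. For $h\le1$ and $\delta\le1/2$, define $P'$ by keeping the law of $X$ and setting
$$F_{P'}(y|z)=F_P(y|z)+\delta\,\psi\Big(\frac{z-x}h\Big)F_P(y|z)\big(1-F_P(y|z)\big).$$
The map $v\mapsto v+\delta\psi\,v(1-v)$ fixes 0 and 1 and has slope in $[1-\delta\psi,1+\delta\psi]$. So this is a CDF, and
$$\chi^2:=\mathbb E_P(dP'/dP-1)^2\le C\delta^2h^d .$$
By the product rule for Hölder norms, the norm increases by at most $C\delta h^{-\beta}$.

Suppose that $P'$ is in the model and $\chi^2\le1/m$. Let $\Lambda_i$ be the likelihood ratio of the first $i$ samples, and let $g(v)=v+\delta v(1-v)$. The set $\{y:H(y)\le u\}$ is a half-line, so its probability under $F_{P'}(\cdot|x)$ is $g(V)$. Calibration gives $\mathbb E_{P'}g(V)=u=\mathbb E_PV$. Therefore
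$$\frac{\delta\kappa}2\le\mathbb E_Pg(V)-\mathbb E_{P'}g(V)=\mathbb E_P[g(V)(1-\Lambda_N)]\le\mathbb E_P\min(1,|\Lambda_N-1|).$$

*The stopped likelihood ratio.* All expectations are now under $P$. For $t\in(0,1)$, let $\tau$ be the first time that $|\Lambda_i-1|>t$. Put $\tau'=\min(N,\tau,\lfloor t^2m\rfloor)$. Before $\tau$ we have $\Lambda_i\le2$, so orthogonality of martingale increments gives
$$\mathbb E(\Lambda_{\tau'}-1)^2\le\frac4m\,\mathbb E\min(N,t^2m).$$
If $|\Lambda_N-1|>t$, then either $N>t^2m$ or $\tau'=\tau$. By Chebyshev's inequality,
$$\Pr[|\Lambda_N-1|>t]\le5\,\mathbb E\min\Big(1,\frac N{t^2m}\Big).$$
Integrate over $t$, using $\int_0^1\min(1,z^2/t^2)\,dt\le2\min(1,z)$. This gives
$$\delta\kappa\le20\,\mathbb E\min\big(1,\sqrt{N/m}\big).\tag{5}$$

(a) Take $h=m^{-1/(2\beta+d)}$ and $\delta=ch^\beta=cm^{-\gamma}$. For $c$ small enough, depending on $P$, we have $P'\in\mathcal P(\beta,L)$ and $\chi^2\le1/m$. Then (5) reads
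$$\frac{c\kappa}{20}\le\int_0^1t^{-2\gamma}\,(t^2m)^\gamma\Pr[N>t^2m]\,dt .$$
If $\Pr[N>m]=o(m^{-\gamma})$, the right side tends to zero by dominated convergence, because $2\gamma<1$. This contradicts $\kappa>0$. Finally, $\mathbb EN^\gamma<\infty$ would imply such a tail.

(b) Take $\delta=1/2$, and choose $h$ so small that $\chi^2\le1/m$. The right side of (5) tends to zero as $m\to\infty$, so $\kappa=0$. ∎

### A.2 Proofs for Sections 4.1 and 4.2

**Proof of Lemma 1.** Let $M=\#\{i:q^i<y+\zeta\}$. The knots are distinct, so the values that $M$ takes with positive probability are consecutive. Hence $A_y$ is continuous, and strictly increasing on its support. Also, $A_y(v)$ is continuous and nonincreasing in $y$. It follows that $A_y^{-1}(R)$ is continuous and nondecreasing in $y$ for $R\in(0,1)$.

By the definition of the knots,
$$M/k-a\le\bar G(y+\zeta)\le(M+1)/k+a .$$
Therefore
$$\Big|\frac{M+U}k-\bar G(y+\zeta)\Big|\le\frac4{3k}.\tag{6}$$
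Moreover, $G(y-2/k)\le\bar G(y+\zeta)\le G(y+2/k)$. This proves the Lévy inequalities with $\eta=2/k$ on $[-1,2]$. They also hold outside that interval, because $H(-1)\le1/k$ and $H(2)\ge1-1/k$.

Given the knots and $Y$, the variable $H(Y)$ has the law of (1) with $y=Y$. For this value of $y$,
$$\Pr[M\le i-1]=\Pr[Y+\zeta\le q^i]=\mathbb E\bar F(q^i)=i/k .$$
So $M$ is uniform on $\{0,\dots,k-1\}$, and $(M+U)/k$ is uniform on $[0,1]$. ∎

**Proof of Proposition 1.** The weights are valid because $\sum_{j\ge1}w_j\le60kr\le1/2$. Write $r_j=r\lambda^j$, so that $t_j=10r_{j-1}$. Put $b_*=\lambda^2B$. Then $b_*\ge16\log(10/\lambda)\ge8$, and $\sum_{i\ge1}b_*^{-i}\le2/b_*$.

We have $|e_0|\le r_0$. Assume that $|e_{j-1}|\le5r_{j-1}=t_j/2$. Each summand of (4) satisfies
$$\bar G_j(q_{l,b})-u=s_{l,b}+d_{l,b}+(\bar G_j-\bar F)(q_{l,b}).$$
Accordingly, write
$$\hat e-e_{j-1}=S+D+W .$$
Here $S$ and $D$ are the centered weighted sums of the $s_{l,b}$ and the $d_{l,b}$, and $|W|\le\|\bar G_j-\bar F\|$. In particular,
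$$|\mathbb E\hat e-e_{j-1}|\le\mathbb E|W|\le r_j .$$

The copies are independent, so
$$\mathbb ED^2\le\sum_{l<j}\frac{r_l^2}{B^{j-l}}\le r_j^2\sum_{i\ge1}b_*^{-i}\le r_j^2 .$$

For $S$, recall that $s_0=0$ and that $|w_ls_{l,b}|\le t_l$ for $l\ge1$. We have
$$\sum_{1\le l<j}\frac{t_l^2}{B^{j-l}}\le v:=\frac{2t_j^2}{b_*}.$$
Hoeffding's inequality gives $\Pr[|S|>z]\le2\exp(-z^2/2v)$. Integrating from $t_j/2$,
$$\mathbb E(|S|-t_j/2)_+\le\frac{4v}{t_j}\exp\Big(-\frac{t_j^2}{8v}\Big)=\frac{8t_j}{b_*}\exp\Big(-\frac{b_*}{16}\Big)\le\frac{\lambda t_j}{10}=r_j .$$

By the induction hypothesis,
$$(|\hat e|-t_j)_+\le(|S|-t_j/2)_++|D|+|W| .$$
The three terms of (3) are therefore at most $r_j$, $3r_j$ and $r_j$. This gives $|e_j|\le5r_j$. ∎

**Proof of Theorem 3.** If $G_j$ uses $n_j$ samples, then stage $j$ uses
$$N_j=n_j+\sum_{l<j}B^{j-l}N_l\tag{7}$$
samples. This number is finite and does not depend on $x$ or on the data.

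(a) Suppose that the model is learnable. Take $k\ge\max(2,3/\eta)$, $r=1/(120k)$ and $\lambda=1/2$. Since $\bar F$ is $(k/2)$-Lipschitz,
$$\|\bar G-\bar F\|\le(1+k/2)\,d_L(G,F)\le k\,d_L(G,F).$$
As $d_L\le1$, learnability lets us choose $n_j$ with $(\mathbb E\,d_L(G_j,F)^2)^{1/2}\le r\lambda^j/k$, uniformly in $P$ and $x$. Proposition 1 and Lemma 1 give exact calibration, with error at most $2/k+r/k\le\eta$.

Conversely, a preset size has the same law for all $P$ and $x$. Cut it off at a value that it exceeds with probability at most $\eta$. Move any predicted mass outside $[0,1]$ to the nearest endpoint, which does not increase $d_L$. The result is a fixed-size estimator with error at most $2\eta$.

(b) Let $n_j=nA^j$, $\lambda=A^{-\gamma}$ and $r=Kn^{-\gamma}$. Convolution does not increase Kolmogorov distance, so the accuracy hypothesis of Proposition 1 holds.

We have $B=O(A^{2\gamma}\log A)$ and $2\gamma<1$. We can therefore fix an integer $A$, depending only on $\gamma$, with $\lambda\le1/2$ and $B\le A/3$. The forecaster is then exactly calibrated, with error at most $2/k+r\le3/k$. Also $\Pr[N=n]=w_0\ge1-60kr$.

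Induction in (7) gives $N_j\le2nA^j$. For $m\ge n$, let $j\ge1$ be the smallest index with $2nA^j>m$. Then
$$\Pr[N>m]\le\sum_{l\ge j}w_l\le60kr\lambda^{j-1}\le60(2A)^\gamma Kk\,m^{-\gamma}.\qquad∎$$

### A.3 Proofs for Section 4.3

In this section $\|\cdot\|$ is the supremum over $\Theta$. We first record three facts about a smooth parametric model.

**Fact 1 (an estimator).** *There is an estimator $\tilde\theta$ from $n$ samples with bias $O(1/n)$, such that every moment of $\sqrt n|\tilde\theta-\theta|$ is bounded uniformly in $n$ and $\theta$.*

*Proof.* At each $\theta$, a truncation of the score is a bounded statistic whose mean has an invertible derivative. That mean is injective on a neighborhood of $\theta$. Finitely many such neighborhoods cover $\Theta$. The pairs of parameters that share none of these neighborhoods form a compact set, and finitely many indicator statistics separate them.

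Stack all these statistics into a bounded vector $\xi$. Then $\mu(\theta)=\mathbb E_\theta\xi$ is an injective immersion on $\Theta$. The inverse function theorem and a partition of unity give a compactly supported $C^2$ map $\Psi$ with $\Psi(\mu(\theta))=\theta$ on $\Theta$.

Let $\tilde\theta$ be $\Psi$ applied to the sample mean of $\xi$. Hoeffding's inequality gives the moments, and Taylor's formula gives the bias. ∎

We write $\hat\theta$ for the projection of such an estimator onto $\Theta$. It satisfies the same moment bounds.

**Fact 2 (derivatives of expectations).** *Let $T(\theta)$ be a bounded function of $\theta$ and $n$ samples. Suppose it is $C^5$ in $\theta$, with derivatives of orders 1 to 5 bounded by $M$. Then $\theta\mapsto\mathbb E_\theta T(\theta)$ is $C^5$, and*
$$\|\nabla^5\mathbb E_\theta T(\theta)\|\le C\Big(n^{5/2}\sup_\theta(\mathbb E_\theta T^2)^{1/2}+Mn^2\Big).$$

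*Proof.* The domination assumption permits differentiation under the integral. Take a derivative of order $i$ of the joint density and divide by the joint density. The result is a sum of products of at most $i$ factors $\partial^\nu p_\theta/p_\theta$, evaluated at distinct samples.

These factors are independent and centered, so products on different index sets are orthogonal. Each index set carries a bounded number of products. The sum therefore has $L^2$ norm $O(n^{i/2})$. Leibniz's rule and the Cauchy–Schwarz inequality finish the proof. ∎

**Fact 3 (interpolation).** *For $f\in C^5(\Theta)$, $0<\rho\le1$ and $i\le4$,*
$$\|\nabla^if\|\le C\rho^{-i}\big(\|f\|+\rho^5\|\nabla^5f\|\big).$$

*Proof.* The set $\theta+\rho(\Theta-\theta)$ lies in $\Theta$. On it, the degree-four Taylor polynomial of $f$ at $\theta$ is bounded by $\|f\|+C\rho^5\|\nabla^5f\|$. The set contains a ball of radius $c\rho$ within distance $C\rho$ of $\theta$. Rescale by $\rho$ and use equivalence of norms on polynomials. ∎

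The next lemma serves both forecasts and tests. For forecasts, $G_j=F_{\hat\theta}(\cdot|x)$ under the assumptions of Theorem 4. For tests, $d_j=0$ for $j\ge1$.

**Lemma 2.** *Let $a\in(0,1]$, and let $f(\theta)$ be the mean error of stage 0, so that $e_0=w_0f$. Suppose that, for some $\varepsilon>0$ and some integer $m\ge a^{-2}$,*
$$\|f\|\le\varepsilon\le a/8,\qquad\|\nabla^5f\|\le\varepsilon m^{5/2}.$$
*Then stages of the form (2) can be chosen so that $\|e_j\|\to0$ and*
$$\sum_{j\ge1}w_j\le4\varepsilon/a,\qquad\sum_{j\ge1}w_jN_j\le Cm\varepsilon/a .$$
*For a given model, the weights and sample sizes depend only on $a$, $\varepsilon$ and $m$.*

*Proof.* Let $A$ be a large integer. Until $A$ is fixed, constants do not depend on it. Put
$$t_j=2\varepsilon(2A)^{1-j},\qquad w_j=t_j/a,\qquad n_j=mA^{j+2},\qquad\omega=A^{-1/4}.$$
Note that $n_j^{-1/2}\le aA^{-3/2}$.

The residual $e=e_{j-1}$ is a known function of $\theta$. Stage $j$ uses five independent blocks of $n_j$ samples to compute $\hat\theta$ and $\tilde\theta_1,\dots,\tilde\theta_4$. It sets
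$$\hat e=\sum_{i=0}^4\frac1{i!}\nabla^ie(\hat\theta)\big[\tilde\theta_1-\hat\theta,\dots,\tilde\theta_i-\hat\theta\big].$$
We prove by induction that
$$\|e_{j-1}\|\le t_j/2,\qquad\|\nabla^5e_{j-1}\|\le t_j(\omega\sqrt{n_j})^5 .\tag{8}$$
The hypotheses give the case $j=1$. Assume (8). Fact 3 with $\rho=1/(\omega\sqrt{n_j})$ gives
$$\|\nabla^ie\|\le Ct_j(\omega\sqrt{n_j})^i\qquad(i\le5).$$
Let $\Delta$ be $\sqrt{n_j}$ times the largest distance from $\theta$ to the five estimates. Its moments are bounded by Fact 1. We bound the three terms of (3).

*Bias.* Given $\hat\theta$, the mean of $\hat e$ is the degree-four Taylor polynomial of $e$ at $\hat\theta$, evaluated at $\mathbb E\tilde\theta=\theta+O(1/n_j)$. At $\theta$ itself, the remainder is at most $Ct_j\omega^5\Delta^5$. Moving the argument by $O(1/n_j)$ changes the polynomial by at most $Ct_jn_j^{-1/2}(1+\Delta)^3$. Hence
$$|\mathbb E\hat e-e(\theta)|\le Ct_jA^{-5/4}.$$

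*Clipping.* The derivative bounds give $|\hat e-e(\theta)|\le Ct_j\omega(1+\Delta)^4$. Since $|e(\theta)|\le t_j/2$,
$$\mathbb E(|\hat e|-t_j)_+\le(2/t_j)^4\,\mathbb E|\hat e-e(\theta)|^5\le Ct_jA^{-5/4}.$$

*Plug-in error.* We have $|d_j|\le C|\hat\theta-\theta|$. So
$$w_j\mathbb E|d_j|\le C(t_j/a)\,n_j^{-1/2}\le Ct_jA^{-3/2}.$$

Thus $\|e_j\|\le Ct_jA^{-5/4}$. For large $A$ this is at most $t_j/(4A)=t_{j+1}/2$.

Next apply Fact 2 to $T=s_j+d_j$. Its $L^2$ norm is at most $Ca$, and its derivatives in $\theta$ are bounded. Since $n_j^2\le an_j^{5/2}$,
$$\|\nabla^5e_j\|\le\|\nabla^5e_{j-1}\|+Cw_ja\,n_j^{5/2}\le Ct_jn_j^{5/2}.$$
The bound required at the next step is $t_{j+1}(\omega\sqrt{n_{j+1}})^5=\tfrac12A^{1/4}t_jn_j^{5/2}$. This also holds for large $A$, which completes the induction.

Fix such an $A$. Then $\|e_j\|\to0$ by (8). Summing geometric series, with $N_j=5n_j$, gives $\sum_{j\ge1}w_j\le4\varepsilon/a$ and $\sum_{j\ge1}w_jN_j=20A^3m\varepsilon/a$. ∎

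**Proof of Theorem 4.** Stage 0 computes $\hat\theta$ from $n$ samples and takes $G_0=F_{\hat\theta}(\cdot|x)$ and $s_0=0$. Its coverage error is at most $C|\hat\theta-\theta|$ in absolute value. Facts 1 and 2 give $\|f\|\le Cn^{-1/2}$ and $\|\nabla^5f\|\le Cn^2$, uniformly in $x$ and in the level.

Apply Lemma 2 with $a=1/(3k)$, $\varepsilon=Cn^{-1/2}$ and $m=n$. Its hypotheses hold when $k\le c\sqrt n$. This gives the bounds on $N$. Lemma 1 gives exact calibration, with error at most $2/k+Cn^{-1/2}\le3/k$. ∎

### A.4 Proofs for Section 5

**Proof of Corollary 1.** Given $X=x$, the variable $H[x](Y)$ is uniform. Integrate this statement against any distribution of $x$. ∎

**Proof of Corollary 2.** Theorem 1 shows that the second statement implies the first.

For the converse, apply Theorem 3(b) with any $k\ge16$ and $n$ large. It remains to check informativeness. By (6), $\mathbb EH(y)$ is within $4/(3k)+r$ of $\mathbb E\bar F(y+\zeta)$, where $r\le1/(120k)$. For a Bernoulli($p$) label, the latter equals $(1-p)/2$ at $y=0$ and $1-p/2$ at $y=1$. Hence
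$$\mathbb E[H(1)-H(0)]\ge\frac12-\frac8{3k}-2r>\frac14 .\qquad∎$$

**Proof of Corollary 3.** By Theorem 3(b), it suffices to show that the Hölder ball is learnable at rate $\gamma$. We include this standard local polynomial argument for completeness.

Choose interior points of the unit cube at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. Surround them by disjoint small cubes. If these cubes are small enough, any choice of one point from each has uniformly bounded Lagrange polynomials. Rescale this arrangement into a cube of side $h$ that contains $x$ and lies in $[0,1]^d$.

Let $M$ be the smallest number of sample inputs in a small cube. If $M=0$, output any CDF. Otherwise form $M$ disjoint tuples, each with one point from every small cube. For each $y$, interpolate the values $\mathbf 1\{Y_i\le y\}$ on each tuple, evaluate at $x$, and average. The result has the form
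$$\tilde G(y)=\sum_iv_i\mathbf 1\{Y_i\le y\},\qquad\sum_iv_i^2\le C/M .$$

Condition on the inputs. Taylor's formula bounds the bias by $Ch^\beta$, uniformly in $y$. Symmetrization, followed by Doob's inequality with the labels in sorted order, gives
$$\mathbb E\|\tilde G-\mathbb E\tilde G\|^2\le16\sum_iv_i^2 .$$
Each count is binomial with mean at least $cnh^d$, so $\mathbb E[1/\max(M,1)]\le C/(nh^d)$.

Replace $\tilde G$ by its running maximum clipped to $[0,1]$, and set it to 1 for $y\ge1$. This yields a CDF without increasing the distance to $F$. Its mean squared error is at most $C(h^{2\beta}+1/(nh^d))$. Take $h=n^{-1/(2\beta+d)}$. ∎

### A.5 Proofs for Section 6

**Proof of Theorem 5.** Put $a=\min(\alpha,1-\alpha)$. Stage 0 runs $\phi$, so its mean error is $f(\theta)=\mathbb E_\theta\phi-\alpha$. Stage $j\ge1$ rejects with probability $\alpha+s_j\in[0,1]$, so $d_j=0$. The overall rejection probability under $P_\theta$ is $\alpha+\lim_je_j(\theta)$.

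Fact 2 gives $\|\nabla^5f\|\le Cn^{5/2}$. Lemma 2 therefore applies with $m=\lceil Cn\varepsilon^{-2/5}\rceil$, where $C\ge a^{-2}$. It shows that the test is similar and that
$$\mathbb EN\le n+Cm\varepsilon/a\le(1+C\varepsilon^{3/5})n .$$
Stage 0 is selected independently of the data, with probability at least $1-4\varepsilon/a$. ∎
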